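# Limits of Consistency for SVDQuartets and ASTRAL When Loci Are Delimited by Recombination

Claude

*Autonomous unpublished manuscript*

*Abstract–* Wascher and Kubatko proved that SVDQuartets is statistically consistent. For multilocus data they advised weighting loci equally rather than by length, partly because length may depend on other features of a locus. We show how far such reweighting can go when loci are the maximal segments that share a gene tree. We assume the multispecies coalescent with recombination, a molecular clock, the JC69 model, and known locus boundaries. First, weighting in proportion to length is the only length-based weighting for which SVDQuartets is never positively misleading on a quartet, even if all populations have the same size. Second, we find the exact branch length that protects equal weighting for all numbers of taxa and all population sizes, when the per-site recombination and mutation rates are small. It is $\log(6/5)$ coalescent units for SVDQuartets and $\log(13/12)$ for ASTRAL applied to the true gene trees. Below these values there are four-taxon counterexamples. Finally, if loci end only where the topology changes, no branch length protects ASTRAL for all population sizes. With four taxa, long regions and a small per-site recombination rate, the proportion of such loci that match the species tree has infimum exactly $1/4$, however long the internal branches are required to be.

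---

Species tree methods based on the multispecies coalescent (MSC) assume that the sites of a locus share one gene tree. When loci differ in length, one must also decide how much each should count. Wascher and Kubatko (2018) considered this question for SVDQuartets (Chifman and Kubatko, 2014). They compared the average $\hat{\mathbf p}_3$ of the per-locus site pattern frequencies with the pooled frequencies $\hat{\mathbf p}_4$, and showed that both are unbiased when lengths are fixed. They recommended $\hat{\mathbf p}_3$, arguing among other things that it stays unbiased when lengths are random and informative. Allman et al. (2023) extended the consistency of SVDQuartets to generic parameters of a much larger model, defined by the exchangeability of sister lineages.

The coalescent has its own source of informative lengths. The maximal segments with a single gene tree, called c-genes (Doyle, 1995), have been advocated as the proper units of a coalescent analysis (Springer and Gatesy, 2016), and there are methods for cutting alignments where the tree changes (Ané, 2011). The length of such a segment depends on its tree. Deng et al. (2021) computed this dependence for one population under a Markov approximation, and McKenzie and Eaton (2022) did so for a species tree. It is also a familiar fact that cluster averages and pooled averages then have different limits (Williamson et al., 2003). Bias alone does not imply inconsistency, however, because quartet methods rely only on certain symmetries and inequalities.

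The closest inconsistency result we know is that of Hill and Roch (2022). They showed that triplet and quartet methods can fail when trees are estimated from loci that recombine internally, using recombination rates that differ among populations. He et al. (2026) studied the effect of dependence between neighboring gene trees on summary methods. In our setting every locus has exactly one gene tree, the recombination rate is the same everywhere, and ASTRAL (Mirarab et al., 2014) is given the true trees. To our knowledge, neither inconsistency in this setting nor its exact extent has been established before. We first describe the model.

Let $S$ be a rooted ultrametric species tree on $M\ge4$ taxa, binary unless stated otherwise, with one sequence per taxon. Each branch, including the one above the root, is a population with its own constant rate $\gamma>0$, inversely proportional to its size. The length of a branch in *coalescent units* is $\gamma$ times its duration. A *region* consists of $L\ge2$ consecutive sites, whose ancestry follows the coalescent with recombination (Hudson, 1983). Backward in time, each pair of lineages in a population merges at rate $\gamma$. Each lineage splits at each of the $L-1$ gaps at rate $r>0$, the sites on the two sides of the gap following different parents. This gives rooted gene trees $G_1,\dots,G_L$ with branch lengths, each having the MSC distribution. Given these trees, sites evolve independently under the JC69 model (Jukes and Cantor, 1969) at rate $\theta/2$.

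A *locus* is a maximal run of sites with the same gene tree. The data are $K$ independent regions, each cut into its loci, and $K\to\infty$. For a quartet of taxa, let $\mathbf X_i$ be the site pattern counts of locus $i$, and let $n_i$ be its length. A *weighting* is a function $w:\{1,\dots,L\}\to[0,\infty)$ that is not identically zero. It defines the estimator

$$\hat{\mathbf p}_w=\frac{\sum_i w(n_i)\,\mathbf X_i/n_i}{\sum_i w(n_i)}.$$

Thus $w\equiv1$ gives $\hat{\mathbf p}_3$, and $w(n)=n$ gives $\hat{\mathbf p}_4$. For a function $\varphi$ of a gene tree, put

$$W(\varphi)=E\sum_{\text{loci }i\text{ of one region}}w(n_i)\,\varphi(\text{tree of locus }i),\qquad Q_w(\varphi)=\frac{W(\varphi)}{W(1)}.$$

By the strong law of large numbers, $\hat{\mathbf p}_w$ converges almost surely to the site pattern distribution of a gene tree drawn from $Q_w$.

For taxa $a,b,c,d$, write $q_1=ab|cd$, $q_2=ac|bd$ and $q_3=bc|ad$. Each $q_j$ arranges the site pattern frequencies in a $16\times16$ flattening matrix. Its score $SVD(q_j)$ is the Euclidean norm of the six smallest singular values, and SVDQuartets selects the lowest score. By ASTRAL we mean the unrooted tree that shares the most quartet topologies with the true trees of the loci. A method is *consistent* if it is almost surely correct for all large $K$. It is *positively misleading* if some wrong answer has a strictly better limiting score than the true one.

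Finally, $|G|$ denotes the total length of a gene tree $G$, which has finite moments of all orders. The unrooted restriction of $G$ to $a,b,c,d$ has topology $T=T(G)$ and internal edge length $\ell=\ell(G)$.

## General Weightings

### Consistency of SVDQuartets

**Theorem 0.1** (Only pooling is always safe)**.** *Fix $L\geq 2$ and a weighting $w$.*

*(a) If $w(n)$ is proportional to $n$, then $Q_w$ is the MSC distribution. SVDQuartets is then never positively misleading, and it is consistent on every quartet whose two wrong flattenings have rank greater than 10.*

*(b) Otherwise, for every sufficiently small $r>0$ there is a discrete subset of $(0,\infty)$ with the following property. For each $\theta$ outside it, SVDQuartets with $\hat{\mathbf p}_w$ is positively misleading on a quartet of some species tree that has at most $L+3$ taxa and $\gamma=1$ in every population. If $w(n)/n$ is monotone, as it is for $\hat{\mathbf p}_3$, five taxa suffice.*

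The proof uses four lemmas. The first expresses the scores through internal edge lengths. For a distribution $Q$ on gene trees, let $I_j=Q(\ell\,\mathbf 1\{T=q_j\})$.

**Lemma 0.2.** *For the site pattern distribution of a tree drawn from $Q$, and $\{i,j,k\}=\{1,2,3\}$,*

$$SVD(q_i)=\frac{\theta}{4\sqrt6}\,|I_j-I_k|+O(\theta^2)\qquad(\theta\to0).$$

*The error term is uniform over distributions with a common bound on $Q(|G|^2)$.*

*Proof.* Take $i=1$. Two or more substitutions occur with probability $O(\theta^2)$. List the four rows and four columns with states $AA,CC,GG,TT$ first. The leading $4\times4$ block is $\frac14\mathrm{Id}+O(\theta)$, and the off-diagonal blocks are $O(\theta)$.

A single substitution makes $a$ differ from $b$ and $c$ differ from $d$ only if it falls on the internal edge of a tree with topology $q_2$ or $q_3$. The remaining $12\times12$ block is therefore

$$\frac{\theta}{24}(I_2\,\mathrm{Id}+I_3\,\Pi)+O(\theta^2),$$

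where $\Pi$ is the permutation matrix that reverses each ordered pair of states. The main term has singular values $\theta(I_2+I_3)/24$ and $\theta|I_2-I_3|/24$, six times each.

Eliminate the off-diagonal blocks by multiplying on both sides by matrices $\mathrm{Id}+O(\theta)$. This changes each singular value by a factor $1+O(\theta)$ and changes the last block by $O(\theta^2)$. The claim follows. □

We next describe the effect of one recombination event. Draw $G$ from the MSC, choose a point $z$ on it, and start a *copy* of the lineage at $z$. The copy is *free* until it joins a lineage of $G$, possibly the one above the root. It joins each lineage in its population at rate $\gamma$. Rerouting the ancestry of $z$ along the copy gives a tree $G'$. This is the move of Marjoram and Wall (2006), although we make no Markov approximation along the sequence.

Let $\nu$ be the finite measure on outcomes obtained by integrating $z$ over $G$ with respect to length. By sampling consistency, we may equivalently run the MSC up to $z$ and continue it with one more lineage.

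Call the split *hidden* if the copy joins the edge of $G$ that contains $z$. An edge runs between consecutive nodes of $G$ and may cross several populations. Almost surely, $G'=G$ exactly when the split is hidden. Put

$$\lambda(G)=\int_G \mathbb P(\text{the split at }z\text{ is not hidden}\mid G)\,dz,\qquad \Phi_k(\varphi)=E[\varphi(G_1);\,G_1=\dots=G_k].$$

**Lemma 0.3.** *If $E[|\varphi|(1+|G|)]<\infty$, then as $r\to0$,*

$$\Phi_k(\varphi)=E\varphi-(k-1)\,r\,E[\lambda\varphi]+o(r).$$

*For any measurable set $\mathcal A$ of pairs of unequal trees, $\mathbb P((G_1,G_2)\in\mathcal A)=r\,\nu((G,G')\in\mathcal A)+o(r)$.*

*Proof.* We may take $\varphi\ge0$. Follow the $k$ sites until one lineage remains. A history without splits has its MSC density times $e^{-(k-1)r|G|}$. Such histories contribute $E\varphi-(k-1)rE[|G|\varphi]+o(r)$ to $E\varphi(G_1)$.

A history with exactly one split, at a given gap, has its $\nu$-density times $re^{-(k-1)r\Lambda}$, where $\Lambda$ is its total length. By monotone convergence, histories with one split contribute $(k-1)rE[|G|\varphi]+o(r)$. Of this amount, $(k-1)rE[(|G|-\lambda)\varphi]+o(r)$ comes from hidden splits.

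Since $G_1$ has the MSC distribution for every $r$, all other histories contribute $o(r)$. Both claims follow. □

Hidden splits are what break the exchangeability of sister lineages. To measure their effect, let $\xi$ be either the constant $1$ or the length $\ell$, and define

$$J_j=E[\lambda\,\xi;\,T=q_j].$$

Suppose that $S$ restricts to $(((a,b),c),d)$. Let the populations of $a$ and $b$ meet at time $\tau_0$, let that of $c$ join at $\tau\ge\tau_0$, and let that of $d$ join at $\tau_1>\tau$. We allow the trichotomy $\tau_0=\tau$, and we use the name of a taxon for its ancestral lineage too. Let $\mathcal F$ be the part of $G$ below $\tau$, and let $C$ be the event that $a$ and $b$ merge before $\tau$. For a lineage $v$ of $G$ at time $\tau$, put

$$A_v=\int \mathbb P(\text{the copy started at }z\text{ is free at time }\tau\mid\mathcal F)\,dz,$$

where $z$ ranges over the part below $\tau$ of the edge containing $v$.

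Also consider the coalescent started at $\tau$ from five lineages $a,b,c,c',d$, with $c'$ in the population of $c$. Let $\mathcal E$ be the event that its first merger joins $a$ and $b$ before $\tau_1$, and that $c,c'$ form a cherry. Put $\delta^*=E[\xi;\mathcal E]$.

**Lemma 0.4.** *There is a number $Z$ such that*

$$J_1=Z+Y-D_c,\qquad J_2=Z-D_b,\qquad J_3=Z-D_a,\tag{1}$$

*where $Y=E[\lambda\xi;C]$ and $D_v=E[A_v\delta;\,C^c]$. Here $\delta$ depends only on the numbers of lineages in the populations at time $\tau$, and $0<\delta\le\delta^*$, with $\delta=\delta^*$ if $M=4$. If $S$ restricts instead to $((a,b),(c,d))$, then $J_1>J_2=J_3$.*

*Proof.* Let $B_v$ be the probability, given $G$, that a copy which is free at $\tau$ in the population of $v$ joins the edge containing $v$. A hidden split lies wholly below $\tau$, lies wholly above it, or crosses it. Hence

$$\lambda=\lambda_0-\sum_vA_vB_v,$$

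where $\lambda_0$ is $|G|$ minus the mass of hidden splits of the first two kinds. The value of $\lambda_0$ is unchanged if two lineages that share a population just above $\tau$ exchange their ancestries above $\tau$.

On $C$ we have $T=q_1$, which gives the term $Y$. On $C^c$, condition on $\mathcal F$. The lineages $a,b,c$ are then exchangeable. Therefore $\lambda_0$, and every term with $v\notin\{a,b,c\}$, contributes equally to the three $J_j$. For $v\in\{a,b,c\}$, exchangeability gives

$$E[B_v\xi;\,T=q_j\mid\mathcal F]=\beta+\delta\,\mathbf 1\{q_j\text{ pairs }v\text{ with }d\},$$

where $\beta$ and $\delta$ depend only on the numbers of lineages. This proves (1).

To evaluate $\delta$, add a lineage $c'$ at time $\tau$. Let $H$ be the event that $c$ and $c'$ merge with each other before either merges with anything else. Then

$$\delta=E[\xi(\mathbf 1\{T=q_1\}-\mathbf 1\{T=q_2\});\,H\mid\mathcal F].$$

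Stop the process at the first of the following three events.

1. *One of $c,c'$ takes part in a merger.* On $H$, the lineages $a,b,c$ are then distinct and in one population. Exchanging $b$ and $c$ from this time on shows that the contribution is zero.
2. *Time $\tau_1$ is reached.* Exchanging $a$ and $d$ preserves $H$ and $\xi$ and interchanges $q_1$ and $q_2$. The contribution is again zero.
3. *The lineages $a$ and $b$ merge.* Then $T=q_1$.

Thus $\delta=E[\xi;\,H,\text{ case 3}\mid\mathcal F]>0$. This event implies $\mathcal E$ for the process restricted to $a,b,c,c',d$, and it equals $\mathcal E$ if $M=4$.

For $((a,b),(c,d))$, let $\tau$ be the time at which all four populations have met, and let $C$ be the event that one of the two pairs merges earlier. On $C^c$ all four lineages are exchangeable. For any $v$, permuting three of them other than $v$ permutes the topologies transitively. Hence $J_2=J_3=J_1-E[\lambda\xi;C]<J_1$. □

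The last lemma lets us separate the effects of different locus lengths.

**Lemma 0.5.** *Fix $r>0$. There are numbers $1=g_1>g_2>\dots>g_L>0$ with the following property. Let $S$ be a species tree, not necessarily binary, and let $S^t$ be obtained by attaching an outgroup at time $t$, with $\gamma=1$ throughout. If $\varphi$ is an integrable function of the gene tree on the taxa of $S$, then $\Phi_k^{S^t}(\varphi)\to g_k\Phi^S_k(\varphi)$ as $t\to\infty$.*

*Proof.* Once all $L$ gene trees on the taxa of $S$ are complete, each site has one ancestor. The partition of the sites among lineages then follows a finite irreducible Markov chain. Until time $t$, the sites of the outgroup follow an independent copy of this chain. As $t\to\infty$, the two partitions at time $t$ converge to independent stationary ones, conditionally on the completed trees.

Let $g_k$ be the probability that the first $k$ sites have the same coalescence time when two such partitions enter one population. The trees on $S^t$ at these sites agree exactly when their restrictions to $S$ agree and these times agree. Dominated convergence gives the limit.

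With positive probability both partitions have a single block. The two lineages may then merge before any split, so $g_L>0$. Alternatively, one may split after site $k$ and its left part may merge first with the other lineage, so $g_k>g_{k+1}$. □

*Proof of Theorem 0.1.* Put $w(0)=w(-1)=0$ and $\Delta_k=w(k)-2w(k-1)+w(k-2)$. Then $w(n)=\sum_{k=1}^n(n-k+1)\Delta_k$. A locus of length $n$ contains $n-k+1$ windows of $k$ consecutive sites, so

$$W(\varphi)=\sum_{k=1}^L\alpha_k\Phi_k(\varphi),\qquad\alpha_k=(L-k+1)\Delta_k.\tag{2}$$

The weighting is proportional to $n$ exactly when $\alpha_2=\dots=\alpha_L=0$, and then $Q_w$ is the MSC distribution. In that case the true flattening has rank at most 10 (Chifman and Kubatko, 2015). Continuity of singular values gives (a), as in Wascher and Kubatko (2018).

For (b), let $S_0$ have taxa $a,b,\tilde b,c,d$ and $\gamma=1$ throughout. The populations of $b$ and $\tilde b$ meet at time 1. Their ancestor meets both $a$ and $c$ at time 2, and $d$ joins at time 3. Let

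$$\varphi=\ell\,(\mathbf 1\{T=q_2\}-\mathbf 1\{T=q_3\}),$$

so that $\Phi_1(\varphi)=0$ by exchangeability.

Here $A_a=\int_0^2e^{-(2-t)}dt$. We always have $A_b<A_a$, because either the edge containing $b$ starts after time 1, or the copy has two lineages to join during $(1,2)$. By Lemma 0.4,

$$E[\lambda\varphi]=E[(A_a-A_b)\delta]>0.$$

Lemma 0.3 now shows that $\Phi_k(\varphi)\neq0$ for $2\le k\le L$ and all small $r$.

We claim that $W(\varphi)\ne0$ on some tree $S_1$ obtained from $S_0$ by adding at most $L-2$ outgroups. The numbers $\alpha_k\Phi_k^{S_0}(\varphi)$, $2\le k\le L$, are not all zero, and the $g_k$ are distinct. Since a Vandermonde matrix with distinct nodes is invertible,

$$\sum_{k=2}^L\alpha_k\,\Phi^{S_0}_k(\varphi)\,g_k^{\,m}\ne0\quad\text{for some }0\le m\le L-2.$$

Attach $m$ outgroups in turn, each at a sufficiently large time. Lemma 0.5 and (2) prove the claim.

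If $w(n)/n$ is monotone, no outgroup is needed. On $S_0$ we have $W(\varphi)=-rE[\lambda\varphi]\sum_k(k-1)\alpha_k+o(r)$. Counting the windows destroyed by a cut at each gap gives

$$\sum_k(k-1)\alpha_k=\sum_{j=1}^{L-1}\big(w(L)-w(j)-w(L-j)\big).$$

No two terms on the right have opposite signs, and the first is nonzero because $w(1)\ne w(L)/L$. So we may take $S_1=S_0$.

On $S_1$, the distribution $Q_w$ has $I_2\ne I_3$. By Lemma 0.2, some $11\times11$ minor of the flattening for $q_1$ is nonzero for some $\theta$. The JC69 transition probabilities are bounded and holomorphic for $\operatorname{Re}\theta>0$. The minor is therefore analytic in $\theta$ and vanishes only on a discrete set. Outside that set, $SVD(q_1)>0$. On the other hand, exchanging $a$ and $c$ is a symmetry of $S_1$. The flattening for $q_2$ thus has at most 10 distinct rows, and $SVD(q_2)=0$.

Finally, make the tree binary by letting $a$ join the ancestor of $b$ and $\tilde b$ at time $2-f$. The true topology is now $q_1$. At most $ML$ lineages carry ancestral sites at any time, so the gene trees of the two models can be coupled to agree with probability $1-O(f)$. The inequality $SVD(q_2)<SVD(q_1)$ therefore persists for small $f>0$. □

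Five taxa are necessary in (b). With four taxa and equal population sizes, exchanging the members of a cherry is a symmetry of the whole model, so the true topology has limiting score zero.

## Equally Weighted Loci

### Sharp Thresholds for SVDQuartets and ASTRAL

The preceding examples have a short internal branch. We now determine how short a branch must be for equal weighting to fail when population sizes are unrestricted. The rate $r$ refers to adjacent sites, so a small $r$ places no restriction on the amount of recombination in a region.

**Theorem 0.6** (Sharp thresholds)**.** *Let $w\equiv1$. Put $x^*=\log(6/5)$ for SVDQuartets and $x^*=\log(13/12)$ for ASTRAL.*

*(a) Let $S$ have any number of taxa and any population sizes, with every internal branch of length at least $x^*$ in coalescent units. There is an $\epsilon>0$ such that the method is consistent for all $L$ whenever $r,\theta<\epsilon$. For SVDQuartets this holds on every quartet.*

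*(b) For every $0<x<x^*$, there are a four-taxon tree whose shortest internal branch has length $x$, and an $\epsilon>0$, such that the method is positively misleading whenever $r,\theta<\epsilon$ and $rL>1/\epsilon$.*

The condition on $\theta$ is irrelevant for ASTRAL. The constants come from comparing $\delta^*$ with a second quantity. In the setting of Lemma 0.4, suppose that $a$ and $b$ merge exactly at time $\tau$, and run the coalescent from $ab,c,c',d$. Put

$$\kappa=E[\xi;\ c,c'\text{ do not form a cherry}].$$

Let $h$ be the length, in coalescent units, of the path ancestral to $c$ from $\tau$ to $\tau_1$.

**Lemma 0.7.** *We have $\delta^*/\kappa\le1/12$ for $\xi=1$, and $\delta^*/\kappa\le1/5$ for $\xi=\ell$. On four-taxon trees with $\gamma=1$ on the branch from $\tau$ to $\tau_1$, each bound can be approached arbitrarily closely, with $h$ arbitrarily large and, for $\xi=\ell$, with $\kappa$ arbitrarily large.*

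*Proof.* Let $\xi=1$. The event $\mathcal E$ requires that $a,b$ be the first pair among $a,b,c,c'$ to merge, and that $c,c'$ be the first pair among $ab,c,c'$. Hence $\delta^*\le\frac16\cdot\frac13$. Similarly $\kappa\ge\frac23$. Both bounds are attained in the limit $h\to\infty$.

Now let $\xi=\ell$. On $\{T=q_1\}$ we have $\ell=\int N(t)\,dt$, where $N(t)$ counts the lineages whose descendants among $a,b,c,d$ are exactly $\{a,b\}$ or exactly $\{c,d\}$. Fix $t\in[\tau,\tau_1]$, at $s$ coalescent units above $\tau$.

Only two states at time $t$ contribute to $E[N(t);\mathcal E]$. They are $(ab,c,c')$, and $(ab,cc')$ with $a,b$ having merged first. Their probabilities are

$$u_1=\frac{e^{-3s}-e^{-6s}}3,\qquad u_2=\int_0^s\frac{e^{-3y}-e^{-6y}}3\,e^{-(s-y)}dy=\frac{e^{-s}}{10}-\frac{e^{-3s}}6+\frac{e^{-6s}}{15}.$$

In the process defining $\kappa$, the contributing states are $(ab,c,c')$ and $(abc',c)$, with probabilities

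$$u_1'=e^{-3s},\qquad u_2'=\frac{e^{-s}-e^{-3s}}2.$$

Thus $u_1\le u_1'/3$ and $u_2\le u_2'/5$. Since $1/9\le2/15$, every $\pi\in[0,1/3]$ satisfies

$$\pi u_1+u_2\le\tfrac15\big((1-\pi)u_1'+u_2'\big).\tag{3}$$

From the state $(ab,c,c')$, the cherry has probability at most $1/3$. Integrating (3) therefore proves the bound for the part of $\ell$ below $\tau_1$.

For the part above $\tau_1$, take $s=h$. Only the same states contribute. From each of them, $\int_{\tau_1}^\infty N\,dt$ has the same mean $m$, since it does not involve $c'$. Starting from $(ab,c,c')$, write its expectation on the cherry event as $\pi m$. The four lineages $ab,c,c',d$ now share a population, so the order of their mergers is uniform and independent of the merger times. Enumerating the 18 orders gives

| Lineages remaining | 4 | 3 | 2 |
|---|---|---|---|
| $E[N]$ | $1$ | $5/6$ | $5/9$ |
| $E[N;\text{ cherry}]$ | $2/9$ | $1/6$ | $1/9$ |

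Hence $\pi\le2/9$. The contributions to $\delta^*$ and $\kappa$ are $(\pi u_1+u_2)m$ and $((1-\pi)u_1'+u_2')m$, so (3) applies again.

On four taxa, let the rate of the root population tend to zero. Then $m\to\infty$, while $\pi$ and the contributions below $\tau_1$ stay fixed. So $\kappa\to\infty$, and $\delta^*/\kappa$ tends to $(\pi u_1+u_2)/((1-\pi)u_1'+u_2')$ evaluated at $s=h$. This tends to $1/5$ as $h\to\infty$. □

*Proof of Theorem 0.6.* Use $\xi=\ell$ for SVDQuartets and $\xi=1$ for ASTRAL. In both cases Lemma 0.7 says that

$$\delta^*\le(e^{x^*}-1)\,\kappa.\tag{4}$$

Counting each locus at its last site gives

$$W(\varphi)=E\varphi+(L-1)\,E[\varphi(G_1);\,G_1\ne G_2].\tag{5}$$

Thus $Q_w$ is a mixture of the MSC distribution and the conditional distribution $R_r$ of $G_1$ given $G_1\ne G_2$. By Lemma 0.3, $R_r(\varphi)\to E[\lambda\varphi]/E\lambda$ as $r\to0$. In particular, $Q_w(|G|^2)$ is bounded uniformly in $L$ and in small $r$.

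*Part (a).* Label any quartet so that $q_1$ is true. We show that

$$J_1-\max(J_2,J_3)>\begin{cases}0,&\xi=1,\\ |J_2-J_3|,&\xi=\ell.\end{cases}\tag{6}$$

Lemma 0.4 settles the shape $((a,b),(c,d))$. For $(((a,b),c),d)$, equation (1) shows that the left side is at least $Y-D_c$. Let $x\ge x^*$ be the length in coalescent units of the path from $\tau_0$ to $\tau$, so that $\mathbb P(C^c)=e^{-x}$. We bound $Y$ from below using three disjoint families of splits.

The first family consists of the splits counted by $A_c$. The quantity $A_c$ is independent of $C$, because the two concern disjoint subtrees of $S$. Such a split is not hidden if $c$ and its copy fail to form a cherry among $ab,c,c',d$. By (4), this family contributes at least

$$E[A_c]\,(1-e^{-x})\,\kappa\ \ge\ E[A_c]\,e^{-x}\delta^*\ \ge\ D_c.$$

For the second family, suppose without loss of generality that $D_b\ge D_a$. Exchanging the ancestries of $a$ and $b$ at $\tau_0$ shows that points $z$ above $\tau_0$ contribute equally to $D_a$ and $D_b$. Consider the splits below $\tau_0$ that lie on the edge containing $b$ at time $\tau_0$ and whose copy $b'$ is still free then. Let $A'$ be their $\nu$-mass. Every split below $\tau_0$ that is counted in $D_b$ belongs to this family, and it also requires that no two of $a,b,b'$ merge before $\tau$. Hence

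$$|J_2-J_3|=D_b-D_a\le A'e^{-3x}\delta^*.$$

With probability $(1-e^{-3x})/3$, the first merger among $a,b,b'$ instead joins $a$ and $b$ before $\tau$. Then $C$ holds, the split is not hidden, and $\xi$ has conditional mean at least $\kappa$. Since $(e^{3x}-1)/3\ge e^x-1$, inequality (4) shows that this family contributes at least $|J_2-J_3|$.

The third family, the splits above $\tau$, contributes a strictly positive amount. This proves (6).

Under the MSC itself, exchangeability gives $E[\xi;T=q_1]>E[\xi;T=q_2]=E[\xi;T=q_3]$, so these three numbers also satisfy (6). The difference between the two sides of (6) is a concave function of the three numbers. The quantities $Q_w(\xi\mathbf 1\{T=q_j\})$ therefore satisfy (6) with a positive margin that is uniform in $L$ and in small $r$.

For $\xi=1$, the true topology is thus the most frequent for every quartet, and the unrooted species tree uniquely maximizes the limiting ASTRAL score. For $\xi=\ell$, we get $|I_2-I_3|<\min(|I_1-I_2|,|I_1-I_3|)$ with a uniform margin, and Lemma 0.2 applies.

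*Part (b).* Take $S=(((a,b),c),d)$, with internal branches of rate 1 and lengths $x$ and $h\ge x$. Give the terminal populations of $a,b,c,d$ the rates $1,2,\gamma_c,1$. Then

$$A_c=\frac{1-e^{-\gamma_c\tau}}{\gamma_c},$$

which takes every value in $(0,\tau)$ as $\gamma_c$ varies. The distribution of $G$ does not depend on $\gamma_c$.

Splits in the terminal population of $c$ contribute $A_c((1-e^{-x})\kappa+\eta)$ to $Y$. Here $\eta=0$ for $\xi=1$. For $\xi=\ell$, the term $\eta\in[0,x]$ accounts for the part of the internal edge below $\tau$. Since $x<x^*$, Lemma 0.7 lets us choose $h$ and the root population so that

$$\zeta=e^{-x}\delta^*-(1-e^{-x})\kappa-\eta>0.$$

The number $\zeta$ does not depend on $\tau_0$ or $\gamma_c$. By (1),

$$J_1-J_2=U-\zeta A_c,$$

where $U>0$ is the sum of $D_b$ and the remaining part of $Y$.

The number $U$ does not depend on $\gamma_c$, and it stays bounded as $\tau_0\to\infty$. Indeed, $A_b\le1$, and in each of the other three terminal populations the copies that leave the population free have mass at most 1. The genealogy in the ancestral populations is merely shifted in time. Fix $\tau_0$ so large that $\zeta\tau>U$.

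For ASTRAL, choose $A_c>U/\zeta$, so that $J_1<J_2$. For SVDQuartets, choose $A_c=U/\zeta$, so that $J_1=J_2$. On $C^c$ we have $A_a>A_b$, because the terminal population of $b$ has the higher rate. Hence $|J_1-J_2|=0<|J_2-J_3|$.

As $r\to0$ and $rL\to\infty$, the weight of $R_r$ in (5) tends to 1, so $Q_w(\xi\mathbf 1\{T=q_j\})\to J_j/E\lambda$. Thus ASTRAL prefers $q_2$ to $q_1$. By Lemma 0.2, SVDQuartets prefers $q_3$ to $q_1$ for small $\theta$. □

### Loci Delimited by Changes of Topology

Breakpoint methods often look only for changes of topology. In this subsection $M=4$, and a locus is a maximal run of sites with the same unrooted topology. Let $q_1$ be the true topology. Let $F_j$ be the limiting proportion of loci with topology $q_j$ when first $K\to\infty$, and then $r\to0$ with $rL\to\infty$.

**Theorem 0.8** (No safe branch length)**.** *Every four-taxon species tree has $F_1\ge1/4$. For every $x>0$, there are four-taxon trees, with unequal population sizes and both internal branches at least $x$ coalescent units long, for which $(F_1,F_2,F_3)$ is arbitrarily close to $(1/4,3/8,3/8)$. On such trees, ASTRAL with one vote per locus is positively misleading for small $r$ and large $rL$.*

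*Proof.* For $i\ne j$ put $\nu_{ij}=\nu(T(G)=q_i,\,T(G')=q_j)$. These numbers are positive, and $\nu_{ij}=\nu_{ji}$ because the two lineages created by a split are exchangeable. Counting loci as in (5) and applying Lemma 0.3 shows that the limits exist, with

$$F_i=\frac{\sum_{j\ne i}\nu_{ij}}{2(\nu_{12}+\nu_{13}+\nu_{23})}.$$

The lower bound is therefore equivalent to $\nu_{23}\le\nu_{12}+\nu_{13}$.

The unrooted topology of a four-taxon gene tree is fixed by its first merger. In a history with one split, stop at the first merger between lineages of different taxa. If this merger occurs in both $G$ and $G'$, their topologies agree. Otherwise it occurs in exactly one of them. The other tree still has four lineages and continues under the MSC, so it is at least as likely to acquire $q_1$ as either given wrong topology. Thus, whenever the first topology fixed is wrong, the second is at least as likely to be $q_1$ as to be the other wrong one. Integrating gives $2\nu_{23}\le2\nu_{12}+2\nu_{13}$.

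For the examples, take the trees in the proof of Theorem 0.6(b), with the given $x$, root rate 1, and $\gamma_c=1/\tau$. As $\tau_0\to\infty$ we have $A_c\to\infty$, while the splits outside the terminal population of $c$ that are not hidden have bounded mass. Hence $\nu_{ij}/A_c$ tends to the probability of the pair $(q_i,q_j)$ when the copy $c'$ starts at time $\tau$.

On $C$, both topologies are $q_1$. On $C^c$, and in the limit $h\to\infty$, the lineages $a,b,c,c'$ merge before $\tau_1$ in one of 18 equally likely orders. The pair $(q_1,q_2)$ arises only from $(((a,c'),b),c)$, and $(q_1,q_3)$ only from $(((b,c'),a),c)$. Each of these trees has one order. The pair $(q_2,q_3)$ arises only from $((a,c),(b,c'))$, which has two. Thus $\nu_{12}:\nu_{13}:\nu_{23}\to1:1:2$, which gives the stated proportions. □

In these examples a fraction $1-\frac23e^{-x}$ of all sites have the true topology, and this fraction can be arbitrarily close to 1. Among loci, the true topology is nevertheless the rarest of the three.

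## Discussion

Our results do not affect loci whose boundaries are chosen independently of the genealogy, such as fixed windows. They concern boundaries placed where the gene tree changes. In that case the tree at a given *site* has the MSC distribution, but the tree of a typical *locus* does not. The roles of the two estimators of Wascher and Kubatko (2018) are then reversed: $\hat{\mathbf p}_4$ is unbiased, while $\hat{\mathbf p}_3$ can lead to the wrong tree. Sampling one site per locus has the same limit as $\hat{\mathbf p}_3$, so it fails in the same examples.

Theorem 0.1 also limits attempts to gain efficiency by reweighting. If lengths are fixed and the indicators of a site pattern have correlation $\rho>0$ within a locus, the inverse-variance weights are $w(n)=n/(1+(n-1)\rho)$. For these, $w(n)/n$ is strictly decreasing, so on c-genes they can mislead with five taxa. The theorem likewise covers capping the contribution of long loci and discarding short ones.

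The failures in Theorems 0.1 and 0.6 are caused by recombination events that leave the gene tree unchanged. If these events also ended loci, $\lambda$ would equal $|G|$ and the terms $D_v$ in (1) would vanish. Because a hidden event can straddle a speciation time, it lets the history of a lineage below that time affect which topologies above it are counted most often.

We have assumed that the boundaries are known exactly, and the examples that approach our bounds use very unequal population sizes. We have not determined the thresholds under a common population size, or the threshold for SVDQuartets when $\theta$ is not small. For alignments that are cut where the gene tree changes, our results support keeping the pooled estimator in SVDQuartets and weighting the input trees of ASTRAL by the number of sites they span.
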